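# Bilevel Performative Optimality with Upper-Level Sample Complexity Independent of the Leader's Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel performative prediction, the lower-level (LL) data react to the leader's decision $x\in\mathbb R^d$, and the upper-level (UL) data react to the follower's decision $y\in\mathbb R^k$. Existing guarantees concern stable points and require weak reactions. We optimize the performative risk itself. We assume a strongly convex follower, Lipschitz and noise bounds on the losses, and Wasserstein-Lipschitz distribution maps with arbitrary constants. Neither map needs to be differentiable.

We give a polynomial-time algorithm whose number of UL samples is $O(k^2)$ times a polynomial in the inverse accuracy, whatever the value of $d$. It finds an approximate Goldstein stationary point if the risk is bounded below, and a near-optimal point if the risk is strongly convex. For risks that are both strongly convex and smooth, we determine the minimax cost of a small excess risk $\delta$: it is $\Theta(d^2/\delta^2)$ samples in total and $\Theta(\min\{d,k\}^2/\delta^2)$ UL samples. The second rate is attained using the Borsuk–Ulam theorem, at an LL cost exponential in $k$. Without smoothness and for large $d$, we show that $\Omega(\delta^{-1/2})$ UL deployments can be necessary even when $k=O(\log(1/\delta))$.

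## 1. Introduction

We study the bilevel performative prediction (PP) problem introduced by Lu (2023):

$$\min_{x\in\mathbb R^d}\ F(x)\triangleq\mathbb E_{Z\sim\mathcal D_x(y^*(x))}f(x,y^*(x);Z)\tag{1a}$$

$$\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathcal Y}\ \mathbb E_{Z\sim\mathcal D_y(x)}\ell(x,y;Z).\tag{1b}$$

Here $\mathcal Y\subset\mathbb R^k$ is convex and the losses $f,\ell$ are known. The distribution maps $\mathcal D_x$ and $\mathcal D_y$ are unknown, and can only be sampled by deploying a decision.

**Motivation of This Work.** Earlier algorithms for (1) seek bilevel performatively stable (BPS) points, which are fixed points of retraining. They leave open how to find the bilevel performatively optimal (BPO) point, which minimizes $F$. One could treat $F$ as a black box, but noisy derivative-free optimization needs order $d^2$ samples. This is wasteful when UL data are the scarce resource, for instance when $x$ configures a large training pipeline and $y$ is a small model released to real users. Those users react to only $k$ numbers. We ask whether the cost of experimenting on them can depend on $k$ alone.

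**Major Challenges.** If both distribution maps were smooth, the chain rule would confine the unknown part of $\nabla F$ to the row space of $\nabla y^*$. The Wasserstein sensitivity assumed in PP provides no such smoothness. The Jacobian of $y^*$ may oscillate below the noise level, and the UL risk may have kinks along the whole image of $y^*$. There is also a circularity. UL probes must be wide enough to overcome noise, so they must be concentrated on a few relevant directions. But the relevant directions change with the region being probed.

**Main Contributions of This Work.** All results use Assumptions 1–3 below, which place no smallness condition on the sensitivities.

- **A UL cost independent of $d$.** We construct a gradient estimator that designs its UL experiments from LL data alone. It yields polynomial-time algorithms for nonconvex and for strongly convex $F$, without smoothness of $F$ (Theorem 1).
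- **Minimax rates.** For smooth, strongly convex $F$, we prove matching upper and lower bounds on the total number of samples and, separately, on the number of UL samples (Theorems 2 and 3).
- **A cost of coupling.** For nonsmooth, strongly convex $F$ and large $d$, order $\varepsilon_x\varepsilon_y/\sqrt\delta$ UL deployments can be necessary with a follower of logarithmic dimension (Theorem 4). Here $\varepsilon_x,\varepsilon_y\le1$ are the two sensitivities. For smooth $F$, $O(k\log(1/\delta))$ deployments suffice.

## 2. Background and Related Work

**Performative Prediction.** Perdomo et al. (2020) introduced performative stability and optimality. Lu (2023) extended both notions to (1), and Qian et al. (2026) treated the federated case. Both bilevel works target stability under small sensitivities. For single-level optimality, Miller et al. (2021) and Izzo et al. (2021) exploit convexity or a parametric response, while Jagadeesan et al. (2022) explore a cover of the decision space. Model-free methods for smooth risks have sample bounds of order $d^2$ (Liu, Li & Wai, 2024) or $d^3$ (Du et al., 2026). Chayti et al. (2026) combine function values with a known gradient component. Du et al. suggest that $d$ might be replaced by the dimension of the quantity to which the population reacts. Remark 2 establishes this for bounded Lipschitz quantities under our loss assumptions.

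**Derivative-Free Optimization.** The rate $d/\sqrt T$ for smooth, strongly convex functions is known (Shamir, 2013; Akhavan et al., 2020). Theorem 2(a) and Theorem 3 adapt this theory to (1), using also the spherical concentration argument of Shamir (2017). Gradient-free methods for nonsmooth compositions have bounds polynomial in $d$ (Liu, Luo & Low, 2024). Our outer loops follow Lacoste-Julien et al. (2012) in the convex case, and Zhang et al. (2020) and Cutkosky et al. (2023) in the nonconvex case.

**Dimension Reduction.** Averaged Jacobian Gram matrices and Poincaré inequalities underlie active subspaces (Zahm et al., 2020). Adaptive search covariances appear in Maheswaranathan et al. (2019) and Choromanski et al. (2019). The Borsuk–Ulam theorem is a classical tool for nonlinear widths (DeVore et al., 1989). Our contribution is to control the bias of such a reduction, independently of $d$, when both composed maps are noisy and nonsmooth.

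*Table 1. Guarantees for problem (1), with constants omitted. SC means strongly convex.*

| Method | Target | Condition | UL samples | LL samples |
|---|---|---|---|---|
| Bi-SGD (Lu, 2023) | stability (see Remark 5) | SC, small sensitivities | $\delta^{-1}$ steps | $\delta^{-1}$ steps |
| Theorem 1(a) | $(\rho,\eta)$-stationarity | $F$ bounded below | $k^2\rho^{-3}\eta^{-9}$ | $d^2k^4\rho^{-5}\eta^{-17}$ |
| Theorem 1(b) | BPO | SC | $k^2\delta^{-5}$ | $d^2k^4\delta^{-10}$ |
| Theorem 1(c) | BPO | SC, smooth | $k^2\delta^{-4}$ | $d^2k^4\delta^{-8}$ |
| Theorem 2(a) | BPO | SC, smooth | $d^2\delta^{-2}$ | $d^2\delta^{-2}$ |
| Theorem 2(b) | BPO | SC, smooth | $k^2\delta^{-2}$ | $d^2k^3\delta^{-5}+(2k/\delta)^{O(k)}$ |
| Theorem 3 (lower bound) | BPO | SC, smooth | $\min\{d,k\}^2\delta^{-2}$ | $d^2\delta^{-2}$ |

## 3. Bilevel Performative Optimality

An algorithm may adaptively deploy any $x\in\mathbb R^d$ and draw fresh samples from $\mathcal D_y(x)$. It may likewise deploy any $y\in\mathcal Y$ and draw fresh samples from $\mathcal D_x(y)$. We write $N_L$ and $N_U$ for its LL and UL sample budgets. One deployment may supply many samples. The ball of radius $R$ about the origin is $\mathbb B_R$.

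**Definition 1.** A BPO point $x_{\rm O}$ is a minimizer of $F$. A random point $\hat x$ is *$\delta$-optimal* if $\mathbb EF(\hat x)-F(x_{\rm O})\le\delta$.

**Definition 2.** *(Goldstein stationarity)* Let $\partial_\rho F(x)$ be the closed convex hull of the gradients of $F$ at its points of differentiability in $x+\mathbb B_\rho$. A random point $\hat x$ is *$(\rho,\eta)$-stationary* if $\mathbb E\,\mathrm{dist}(0,\partial_\rho F(\hat x))\le\eta$.

We also define

$$G(x,y)\triangleq\mathbb E_{Z\sim\mathcal D_x(y)}f(x,y;Z),\qquad b(x)\triangleq(\nabla_xG)(x,y^*(x)).$$

Then $F(x)=G(x,y^*(x))$. The direct effect $b(x)$ is an average of known loss gradients and is cheap to estimate. The difficulty lies in $\nabla F-b$.

## 4. A Polynomial-Time Algorithm

### 4.1. Bilevel Follower-Guided Descent (Bi-FGD)

Let $\mathrm{Solve}(x,\vartheta)$ run projected stochastic gradient descent (SGD) on (1b) and return $\hat y\in\mathcal Y$ with $\mathbb E\|\hat y-y^*(x)\|^2\le\vartheta^2$. Let $L_y$ be the Lipschitz constant of $y^*$ given in Lemma 1, and put $K=\max\{1,L_y\}\sqrt k$.

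The estimator $\mathrm{Grad}(X,h,\eta)$ takes a random point $X$ that can be sampled, a radius $h\in(0,1]$, and an accuracy $\eta\in(0,1]$. Set

$$\tau=h/\sqrt d,\qquad s=\eta/K,\qquad c=\sqrt{1-s^2},\qquad n=\lceil K^2/\eta^2\rceil .$$

Throughout, $\xi$ and $\zeta$ are standard Gaussian vectors in $\mathbb R^d$. For $a\in\mathbb R^d$, define a rescaled response, its smoothing, and the smoothed Jacobian:

$$Y_a(\xi)=\frac{y^*(a+\tau\xi)}{\tau},\qquad \bar Y_a(\xi)=\mathbb E_\zeta Y_a(c\xi+s\zeta),\qquad J_a(\xi)=\nabla\bar Y_a(\xi)\in\mathbb R^{k\times d}.$$

**Design phase (LL data only).** Start with $A_1=I$. For $j=1,\dots,n$:

1. Put $R_j=A_j^{-1}$ and $\Sigma_j=I-R_j$.
2. Independently draw a copy of $X$, a vector $v\sim\mathcal N(0,h^2\Sigma_j/n)$, and $\xi_j$. Put $a_j=X+v$.
3. Compute the estimate $\hat J_j$ of $J_{a_j}(\xi_j)$ given in Lemma 3, and set $A_{j+1}=A_j+\hat J_j^T\hat J_j/K^2$.

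**Measurement phase.** Draw $j$ uniformly from $\{1,\dots,n\}$, and then draw fresh $X$, $\xi$ and $v\sim\mathcal N(0,h^2\Sigma_j/n)$. Put $x'=X+\tau\xi$ and $x''=x'+v$. Run $\mathrm{Solve}$ at both points with $\vartheta=\eta h/n$ to obtain $y'$ and $y''$. Draw $Z'\sim\mathcal D_x(y')$ and $Z''\sim\mathcal D_x(y'')$, and form

$$g=\frac n{h^2}\big[f(x'',y'';Z'')-f(x',y';Z')\big]v+R_j\nabla_xf(x'',y'';Z'').\tag{2}$$

The output $\hat g$ is the average of $\lceil n^2/h^2\rceil$ independent repetitions of this phase.

Thus (2) measures the full gradient in the directions selected by $\Sigma_j$, and uses only the direct effect in the others. Bi-FGD feeds $\hat g$ to one of two standard outer loops, specified in Appendices B.3 and B.4.

### 4.2. Theoretical Assumptions

**Assumption 1.** *(Sensitivity)* For some finite $\varepsilon_x,\varepsilon_y$,

$$\mathcal W_1(\mathcal D_x(y),\mathcal D_x(y'))\le\varepsilon_x\|y-y'\|,\qquad \mathcal W_1(\mathcal D_y(x),\mathcal D_y(x'))\le\varepsilon_y\|x-x'\|.$$

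**Assumption 2.** *(LL loss)* The set $\mathcal Y$ is compact and convex, and $\ell(x,\cdot\,;z)$ is differentiable and $\gamma_y$-strongly convex on it. The gradient $\nabla_y\ell$ is $L$-Lipschitz in $x$ and in $z$, and $\mathbb E_{Z\sim\mathcal D_y(x)}\|\nabla_y\ell(x,y;Z)\|^2\le\sigma^2$.

**Assumption 3.** *(UL loss)* Both $f$ and $\nabla_xf$ are $L$-Lipschitz in each of $x,y,z$, and $\mathrm{Var}_{Z\sim\mathcal D_x(y)}f(x,y;Z)\le\sigma^2$.

The next two assumptions are used only where stated.

**Assumption 4.** *(Strong convexity)* $F$ is $\gamma_x$-strongly convex on $\mathbb B_{R+1}$ and has a global minimizer $x_{\rm O}\in\mathbb B_R$.

**Assumption 5.** *(Smoothness)* $\nabla F$ is $\beta$-Lipschitz on $\mathbb B_{R+1}$.

Unlike the stability analysis of Lu (2023), ours needs no second derivatives of $\ell$. It does need control of the loss values, since (2) uses them. The letter $C$ denotes constants that depend only on the parameters in the assumptions in force and on $\Delta_0$ below. They never depend on $d$, $k$ or the accuracy.

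*Remark 1 (Localization).* Under A.4, it suffices that A.1–A.3 hold for $x\in\mathbb B_{R+2}$. Take a smooth, concave, nondecreasing function $\chi\le R+2$ with $\chi(t)=t$ on $[0,R+1]$, constant for large $t$. The map $\pi(x)=\chi(\|x\|)x/\|x\|$ is 1-Lipschitz, and its Jacobian has a dimension-free Lipschitz constant. Replacing $x$ by $\pi(x)$ throughout (1) makes the assumptions global and leaves $F$ unchanged on $\mathbb B_{R+1}$. For an unconstrained follower, take $\mathcal Y$ to be a ball containing $y^*(\mathbb B_{R+2})$.

### 4.3. Convergence of Bi-FGD

**Theorem 1.** *Suppose that A.1–A.3 hold, and let $\rho,\eta,\delta\in(0,1)$.*

*(a) If $F(0)-\inf F\le\Delta_0$, Bi-FGD returns a $(\rho,\eta)$-stationary point with*

$$N_U\le Ck^2\rho^{-3}\eta^{-9},\qquad N_L\le Cd^2k^4\rho^{-5}\eta^{-17}.$$

*(b) If A.4 holds, it returns a $\delta$-optimal point with*

$$N_U\le Ck^2\delta^{-5},\qquad N_L\le Cd^2k^4\delta^{-10}.$$

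*(c) If A.4 and A.5 hold, the bounds in (b) improve to $Ck^2\delta^{-4}$ and $Cd^2k^4\delta^{-8}$.*

*The number of arithmetic operations, loss and gradient evaluations, and projections onto $\mathcal Y$ is polynomial in $d$, $k$ and the inverse accuracies.*

*Remark 2 (Single-level PP).* Suppose that a population reacts to $x$ only through a bounded Lipschitz summary $a(x)\in\mathbb R^k$ that we can evaluate. Let $\mathcal D_y(x)$ be the point mass at $a(x)$ and let $\ell=\frac12\|y-z\|^2$. Then LL samples are just evaluations of $a$, and the entire data requirement in Theorem 1 is independent of $d$.

*Remark 3 (Meta strategic learning).* The proof uses only Lemma 1 and unbiased, bounded-variance samples of $G$ and $\nabla_xG$. Moreover, $k$ enters only through the bound $\|\nabla y^*\|_F\le K$. Suppose that $F$ averages $m$ tasks satisfying A.1–A.3, with followers $y_i\in\mathbb R^k$ and uniformly bounded UL losses. Use the variable $(y_1,\dots,y_m)/\sqrt m$, and draw each UL sample from a random task. The Lipschitz constants and $K$ are unchanged, while $\mathrm{Solve}$ costs $m$ times more. The UL bounds are therefore independent of the number of tasks as well.

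## 5. Attaining the Optimal Rates

### 5.1. Bilevel Antipodal Descent (Bi-APD)

When $F$ is smooth, the UL experiments can be confined to at most $k$ directions. If $y^*(x+\theta v)=y^*(x-\theta v)$, the UL population behaves identically at these two decisions. The derivative of $F$ along the unit vector $v$ is then $\langle b(x),v\rangle+O(\theta)$. By the Borsuk–Ulam theorem, every $(k+1)$-dimensional subspace contains such a $v$.

At a point $x\in\mathbb B_R$ and accuracy $\eta\in(0,1]$, Bi-APD proceeds as follows.

1. Run the design phase with $X=x$ and $h=\eta$. Let $V$ be the span of the rows of $\hat J_1,\dots,\hat J_n$, and put $\theta=\eta/\sqrt{nk}$.
2. Start with $S=V$. While $\dim S>k$, take a $\theta$-net of the unit sphere of a $(k+1)$-dimensional subspace of $S$. Select the net point $v$ with the smallest estimated $\|y^*(x+\theta v)-y^*(x-\theta v)\|$, and replace $S$ by $S\cap v^\perp$.
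3. Draw a uniformly random orthonormal basis $(u_i)$ of $S$. With estimates $\hat F,\hat b$ from Lemma 1, form

$$\hat g=\sum_i\frac{\hat F(x+\eta u_i)-\hat F(x-\eta u_i)}{2\eta}\,u_i+P_{S^\perp}\hat b(x).\tag{3}$$

4. Move to the projection of $x-\hat g/\beta$ onto $\mathbb B_R$.

Iteration $t\ge0$ uses $\eta_t=(1-\gamma_x/(2\beta))^t$. Only Step 3 uses UL data. The *full-space variant* skips Steps 1–2 and takes $S=\mathbb R^d$.

### 5.2. Convergence of Bi-APD

**Theorem 2.** *Suppose that A.1–A.5 hold, and let $\delta\in(0,1)$.*

*(a) The full-space variant returns a $\delta$-optimal point with $N_L+N_U\le Cd^2\delta^{-2}$.*

*(b) Bi-APD returns a $\delta$-optimal point using at most $Ck\log(2/\delta)$ UL deployments, with*

$$N_U\le Ck^2\delta^{-2},\qquad N_L\le Cd^2k^3\delta^{-5}+(2k/\delta)^{Ck}.$$

## 6. Lower Bounds and the Relation between BPS and BPO Points

In this section, fix $\varepsilon_x,\varepsilon_y\in(0,1]$, $\gamma_y=R=1$, $\gamma_x=1/2$ and $\beta=3/2$. Let $L$ and $\sigma$ be sufficiently large numerical constants. Algorithms may be randomized.

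**Theorem 3.** *For every algorithm with budgets $N_L,N_U\ge1$, some instance satisfying A.1–A.5 has*

$$\mathbb EF(\hat x)-F(x_{\rm O})\ge\frac1{100}\max\left\{\min\Big\{\varepsilon_y^2,\frac d{\sqrt{N_L}}\Big\},\ \min\Big\{\varepsilon_x^2,\frac{\min\{d,k\}}{\sqrt{N_U}}\Big\}\right\}.$$

Combining Theorems 2 and 3 gives the minimax rates.

**Corollary 1.** *On this class, for $\delta<\min\{\varepsilon_x,\varepsilon_y\}^2/100$, the least total budget that guarantees a $\delta$-optimal point is $\Theta(d^2/\delta^2)$. The least UL budget, with the LL budget unrestricted, is $\Theta(\min\{d,k\}^2/\delta^2)$.*

*Remark 4.* For $k\le d$, neither the power of $k$ in $N_U$ nor the power of $d$ in $N_L$ can be lowered in Theorem 1(b,c).

Without A.5, no algorithm can have the deployment count of Bi-APD.

**Theorem 4.** *There is a numerical constant $c_0$ with the following property. Let $r\ge2$ be an integer, $d\ge r$ and $k\ge c_0\log r$. For every algorithm that makes at most $(r-2)/12$ UL deployments, some instance satisfying A.1–A.4 has*

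$$\mathbb EF(\hat x)-F(x_{\rm O})\ge\Big(\frac{\varepsilon_x\varepsilon_y}{16r}\Big)^2.$$

*This holds even if the data are noiseless and $\mathcal D_y$ is known.*

*Remark 5.* In Definition 2 of Lu (2023), a BPS point freezes $\mathcal D_y$ but lets $\mathcal D_x$ vary with the decision. When $\mathcal D_y$ is constant, it therefore equals $x_{\rm O}$. On the UL family of Appendix D, Bi-SGD converges to $0\ne x_{\rm O}$, and no method estimates $x_{\rm O}$ at a uniform mean squared rate $O(1/T)$. The $O(1/T)$ guarantee in that paper can thus only concern the point at which *both* distributions are frozen. On the LL family, $\mathcal D_x$ is constant and the BPS point is $0\neq x_{\rm O}$. Hence a bound on the BPS–BPO distance cannot vanish at $\varepsilon_x=0$, as Theorem 3 there does. Our proofs use neither statement.

## 7. Concluding Remarks

Under A.1–A.3, LL data suffice to design UL experiments whose size does not depend on the leader's dimension. The saving is specific to UL data, since order $d^2$ LL samples remain necessary for optimality. We do not claim that the accuracy exponents in Theorem 1 are optimal. It also remains open whether the optimal UL rate in Theorem 2(b) can be reached with an LL budget polynomial in $k$.

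## References

Akhavan, A., Pontil, M., and Tsybakov, A. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.

Chayti, E. M., Mirrokni, A., and Jaggi, M. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.

Choromanski, K., et al. From complexity to simplicity: Adaptive ES-active subspaces for blackbox optimization. *NeurIPS*, 2019.

Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

DeVore, R., Howard, R., and Micchelli, C. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.

Du, S., Xie, M., and Dong, R. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492, 2026.

Izzo, Z., Ying, L., and Zou, J. How to learn when data reacts to your model: Performative gradient descent. *ICML*, 2021.

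Jagadeesan, M., Zrnic, T., and Mendler-Dünner, C. Regret minimization with performative feedback. *ICML*, 2022.

Lacoste-Julien, S., Schmidt, M., and Bach, F. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

Liu, H., Li, Q., and Wai, H.-T. Two-timescale derivative free optimization for performative prediction with Markovian data. *ICML*, 2024.

Liu, Z., Luo, L., and Low, B. K. H. Gradient-free methods for nonconvex nonsmooth stochastic compositional optimization. *NeurIPS*, 2024.

Lu, S. Bilevel optimization with coupled decision-dependent distributions. *ICML*, 2023.

Maheswaranathan, N., et al. Guided evolutionary strategies: Augmenting random search with surrogate gradients. *ICML*, 2019.

Miller, J., Perdomo, J., and Zrnic, T. Outside the echo chamber: Optimizing the performative risk. *ICML*, 2021.

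Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. *ICML*, 2020.

Qian, L., Liu, C., Cao, X., Zhao, J., and Lam, K.-Y. Federated bilevel performative prediction. arXiv:2606.19734, 2026.

Rakhlin, A., Shamir, O., and Sridharan, K. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

Shamir, O. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

Zahm, O., Constantine, P., Prieur, C., and Marzouk, Y. Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM Journal on Scientific Computing*, 2020.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

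## A. Preliminaries

### A.1. Standard Facts

1. *(Gaussian integration by parts)* If $\phi$ is Lipschitz and $v\sim\mathcal N(0,\Sigma)$, then $\mathbb E[\phi(v)v]=\Sigma\,\mathbb E\nabla\phi(v)$. For singular $\Sigma$ we apply this only to smooth $\phi$. Also, $\|\mathbb E[\phi(\xi)\xi]\|^2\le\mathbb E\phi(\xi)^2$.
2. *(Poincaré inequalities)* For locally Lipschitz $\phi$, $\mathrm{Var}\,\phi(\xi)\le\mathbb E\|\nabla\phi(\xi)\|^2$. On the unit sphere of $\mathbb R^r$ with $r\ge2$, the same bound holds with a factor $1/(r-1)$.
3. *(Hermite expansion)* If $\phi=\sum_i\phi_i$ is the expansion of a Lipschitz map by degree, then $\sum_i i\,\mathbb E\|\phi_i\|^2=\mathbb E\|\nabla\phi\|_F^2$. For $c^2+s^2=1$, we have $\mathbb E_\zeta\phi(c\xi+s\zeta)=\sum_ic^i\phi_i(\xi)$.
4. A standard Gaussian $N\times d$ matrix $\Gamma$ with $N\ge d$ satisfies $\mathbb E\|\Gamma\|_{\rm op}^2\le5N$.
5. *(Borsuk–Ulam)* A continuous odd map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero. For $\theta\le1$, that sphere has a $\theta$-net of size at most $(3/\theta)^{k+1}$.
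6. *(Rakhlin et al., 2012, Lemma 1)* For a $\gamma$-strongly convex objective with unbiased gradients of second moment at most $\sigma^2$, projected SGD with steps $1/(\gamma t)$ has mean squared distance at most $4\sigma^2/(\gamma^2t)$ from the minimizer at time $t$.

### A.2. Lipschitz Constants

**Lemma 1.** *Assume A.1–A.3, and put $L_y=L(1+\varepsilon_y)/\gamma_y$ and $L_G=L(1+\varepsilon_x)$.*

*(i) The map $y^*$ is $L_y$-Lipschitz, and $\|\nabla y^*\|_F\le K$ almost everywhere.*

*(ii) Both $G$ and $\nabla_xG$ are $L$-Lipschitz in $x$ and $L_G$-Lipschitz in $y$. Hence $F$ and $b$ are $C$-Lipschitz, and $\|b\|\le L$.*

*(iii) For $\vartheta\le1$, $\mathrm{Solve}(x,\vartheta)$ needs at most $C/\vartheta^2$ LL samples. With one UL deployment and $C/\vartheta^2$ samples at each level, we can estimate $F(x)$ and $b(x)$ with mean squared error at most $\vartheta^2$.*

*Proof.* Let $\Phi_x$ be the objective in (1b). Coupling the two distributions gives $\|\nabla\Phi_x-\nabla\Phi_{x'}\|\le L(1+\varepsilon_y)\|x-x'\|$ on $\mathcal Y$. For $y=y^*(x)$ and $y'=y^*(x')$, strong convexity and the two optimality conditions give

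$$\gamma_y\|y-y'\|^2\le\langle\nabla\Phi_x(y')-\nabla\Phi_{x'}(y'),\,y'-y\rangle.$$

This proves (i), since the Jacobian has rank at most $k$. The same coupling argument proves (ii). For (iii), apply Fact 6, and then average $f$ and $\nabla_xf$ over samples from $\mathcal D_x(\hat y)$. □

## B. Convergence of Bi-FGD (Proof of Theorem 1)

### B.1. An Approximate Chain Rule

**Lemma 2.** *There is a measurable $w(a,\xi)\in\mathbb R^k$ with $\|w\|\le L_G$ such that, for every $a$,*

$$\Big\|\mathbb E\big[\nabla F(a+\tau\xi)-b(a+\tau\xi)\big]-\mathbb E\big[J_a(\xi)^Tw(a,\xi)\big]\Big\|\le2L_G\eta .$$

*Proof.* We have $(1-c^i)^2\le i(1-c)\le is^2$. Fact 3 therefore gives

$$\mathbb E\|Y_a-\bar Y_a\|^2\le s^2K^2=\eta^2.\tag{4}$$

The map $\bar Y_a$ is smooth, $\|J_a\|_F\le K$, and $\tau\bar Y_a\in\mathcal Y$ by convexity. Define the Lipschitz function

$$H(\xi)=G(a+\tau\xi,\tau\bar Y_a(\xi))/\tau.$$

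It differs from $F(a+\tau\xi)/\tau$ by at most $L_G\|Y_a-\bar Y_a\|$. By Fact 1 and (4),

$$\|\mathbb E\nabla F(a+\tau\xi)-\mathbb E\nabla H(\xi)\|\le L_G\eta.\tag{5}$$

At a point where $H$ is differentiable, let $\omega=\nabla H(\xi)-\nabla_xG(a+\tau\xi,\tau\bar Y_a(\xi))$. Split an increment of $H$ in direction $v$ into the changes of the two arguments of $G$. Since $\nabla_xG$ is continuous and $G$ is $L_G$-Lipschitz in $y$,

$$|\langle\omega,v\rangle|\le L_G\|J_a(\xi)v\|\qquad\text{for all }v.$$

Thus $\omega$ is orthogonal to the kernel of $J_a(\xi)$, and $\omega=J_a(\xi)^Tw$ for a unique $w$ in the range of $J_a(\xi)$. Writing $w=J_a(\xi)v$ gives $\|w\|^2=\langle\omega,v\rangle\le L_G\|w\|$. Put $w=0$ where $H$ is not differentiable.

Finally, by (4) and $\tau\le1$, replacing $\nabla_xG(a+\tau\xi,\tau\bar Y_a(\xi))$ by $b(a+\tau\xi)$ changes its mean by at most $L_G\eta$. Together with (5), this proves the lemma. □

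**Lemma 3.** *Given $a$ and $\xi$, $Cd^2k^2\eta^{-6}h^{-2}$ LL samples suffice to compute $\hat J$ with $\|\hat J\|_F\le K$ and $\mathbb E\|\hat J-J_a(\xi)\|_F^2\le C\eta^2$.*

*Proof.* Let

$$\phi(\zeta)=\frac{Y_a(c\xi+s\zeta)-Y_a(c\xi-s\zeta)}{2s}.$$

This map is odd and satisfies $\|\nabla\phi\|_F\le K$. By Fact 1, $J_a(\xi)=c\,\mathbb E[\phi(\zeta)\zeta^T]$. Fact 2 gives $\mathbb E\|\phi\|^2\le K^2$ and $\mathrm{Var}\|\phi\|^2\le4K^4$. Since $\mathbb E\|\zeta\|^4\le3d^2$, Cauchy–Schwarz yields $\mathbb E\|\phi(\zeta)\zeta^T\|_F^2\le4K^2d$.

Draw $N=\lceil K^2d/\eta^2\rceil\ge d$ vectors $\zeta_i$. The average of $c\,\phi(\zeta_i)\zeta_i^T$ has mean squared error at most $4\eta^2$.

Evaluate each $\phi(\zeta_i)$ using $\mathrm{Solve}$ with $\vartheta=\eta s\tau$. Given the $\zeta_i$, each evaluation has mean squared error at most $\eta^2$. Let $E$ have these errors as its columns, and let $\Gamma$ have rows $\zeta_i^T$. By Fact 4,

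$$\mathbb E\|E\Gamma/N\|_F^2\le N^{-2}\,\mathbb E\big[\|E\|_F^2\|\Gamma\|_{\rm op}^2\big]\le5\eta^2 .$$

Projecting the estimate onto the Frobenius ball of radius $K$ does not increase its error. The cost is $CN/(\eta s\tau)^2\le Cd^2k^2\eta^{-6}h^{-2}$. □

### B.2. Quality of the Gradient Estimator

Let $\nu_j=\mathcal N(0,h^2\Sigma_j/n+\tau^2I)$ and $\nu=\frac1n\sum_j\nu_j$. We have $\mathrm{tr}\,\Sigma_j\le\mathrm{tr}(A_j-I)\le n$. Thus $\nu$ is centered, has a density, and satisfies

$$\mathbb E_{u\sim\nu}\|u\|^2\le2h^2.\tag{6}$$

Hold the design fixed, take a fresh $X$ and an independent $u\sim\nu_j$, and define

$$p_j=\mathbb E\nabla F(X+u),\qquad b_j=\mathbb E\,b(X+u),\qquad q_j=p_j-b_j,\qquad p=\frac1n\sum_jp_j.$$

Experiment $j$ misses the vector $R_jq_j$. A single such vector can be large, but their average is small. This resolves the circularity described in Section 1.

**Lemma 4.** *We have $\mathbb E\big\|\frac1n\sum_jR_jq_j\big\|^2\le C\eta^2$.*

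*Proof.* Let $U_j=\hat J_j/K$. Since $\|U_j\|_{\rm op}\le1$ and $0\prec R_j\preceq I$, the Woodbury identity gives

$$R_j-R_{j+1}=R_jU_j^T(I+U_jR_jU_j^T)^{-1}U_jR_j\succeq\tfrac12R_jU_j^TU_jR_j .$$

Summing over $j$ shows that $\sum_j\|\hat J_jR_jv\|^2\le2K^2$ for every unit vector $v$. Put $w_j=w(a_j,\xi_j)$. By Cauchy–Schwarz, on every sample path,

$$\Big\|\frac1n\sum_jR_j\hat J_j^Tw_j\Big\|\le L_GK\sqrt{2/n}\le\sqrt2L_G\eta.\tag{7}$$

Let $W_j=R_jJ_{a_j}(\xi_j)^Tw_j$. By (7) and Lemma 3, the average of the $W_j$ has second moment at most $C\eta^2$.

Let $\mathcal F_{j-1}$ be the history before step $j$. It determines $R_j$ and $q_j$. The martingale differences $W_j-\mathbb E[W_j\mid\mathcal F_{j-1}]$ have second moment at most $L_G^2K^2$, so their average has second moment at most $L_G^2\eta^2$. Finally, averaging Lemma 2 over $a_j$ gives

$$\big\|R_jq_j-\mathbb E[W_j\mid\mathcal F_{j-1}]\big\|\le2L_G\eta.$$

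The three bounds together prove the claim. □

**Lemma 5.** *Let $\bar g$ be the mean of $\hat g$ given the design phase. Then*

$$\mathbb E\|\bar g-p\|^2\le C\eta^2,\qquad\mathbb E\|\hat g\|^2\le C.$$

*One call of $\mathrm{Grad}$ uses at most $Ck^2\eta^{-4}h^{-2}$ UL samples and $Cd^2k^4\eta^{-10}h^{-4}$ LL samples.*

*Proof.* Condition on the design. If $\mathrm{Solve}$ were exact, Fact 1 applied to the smooth function $v\mapsto\mathbb EF(X+\tau\xi+v)$ would give

$$\mathbb E[g\mid j]=\Sigma_jp_j+R_jb_j=p_j-R_jq_j.$$

Since $\mathbb E\|v\|\le h$, the errors of $\mathrm{Solve}$ change this mean by at most $2L_G\vartheta n/h+L_G\vartheta\le3L_G\eta$. Lemma 4 now gives the first bound. The same identity shows that $\|\bar g\|\le C$.

Given $x'$ and $v$, the bracket in (2) has second moment at most $C(1+\|v\|^2)$. Since $\mathbb E\|v\|^2\le h^2$ and $\mathbb E\|v\|^4\le3h^4$, we obtain $\mathbb E\|g\|^2\le Cn^2/h^2$. Averaging $\lceil n^2/h^2\rceil$ copies gives the second bound.

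The UL count follows from $n\le Ck/\eta^2$. The design phase uses $Cd^2k^3\eta^{-8}h^{-2}$ LL samples, and the measurement phase uses $Cn^4\eta^{-2}h^{-4}$. □

In the remaining upper-bound proofs it suffices to reach accuracy $C\delta$ or $C\eta$, because the target can be rescaled by a constant.

### B.3. Strongly Convex Risks

Take $\eta=\sqrt\delta$ and $T=\lceil1/\delta\rceil$. Take $h=\delta$ in case (b) and $h=\sqrt\delta$ in case (c). Starting at $x_1=0$, run

$$x_{t+1}=\Pi_{\mathbb B_R}\big(x_t-\alpha_t\,\mathrm{Grad}(x_t,h,\eta)\big),\qquad\alpha_t=\frac4{\gamma_x(t+1)}.$$

Return $\hat x=\sum_{t\le T}tx_t/\sum_{t\le T}t$.

For $x\in\mathbb B_R$ and almost every $u\in\mathbb B_1$, strong convexity gives

$$\langle\nabla F(x+u),x-x_{\rm O}\rangle\ge F(x+u)-F(x_{\rm O}+u)+\tfrac{\gamma_x}2\|x-x_{\rm O}\|^2 .$$

For $\|u\|>1$ this inequality fails by at most $C$, and by (6) that event has $\nu$-probability at most $2h^2$.

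At every $x'\in\mathbb B_R$, we have $|\mathbb E_\nu F(x'+u)-F(x')|\le Ch$. Under A.5 this improves to $Ch^2$, because $\nu$ is centered and the first-order Taylor remainder is at most $C\|u\|^2$ for all $u$. In both cases, averaging over $\nu$ yields

$$\langle p,x-x_{\rm O}\rangle\ge F(x)-F(x_{\rm O})+\tfrac{\gamma_x}2\|x-x_{\rm O}\|^2-C\delta.$$

Young's inequality gives

$$|\langle\bar g-p,x-x_{\rm O}\rangle|\le\tfrac{\gamma_x}4\|x-x_{\rm O}\|^2+\|\bar g-p\|^2/\gamma_x.$$

Write $D_t=\mathbb E\|x_t-x_{\rm O}\|^2$ and $E_t=\mathbb EF(x_t)-F(x_{\rm O})$. By Lemma 5,

$$D_{t+1}\le\frac{t-1}{t+1}D_t-2\alpha_t(E_t-C\delta)+C\alpha_t^2 .$$

Multiplying by $t(t+1)$ and summing gives $\sum_ttE_t\le C\delta\sum_tt+CT$. By convexity, $\hat x$ is $C\delta$-optimal. Multiplying the costs in Lemma 5 by $T$ proves (b) and (c). □

### B.4. Nonconvex Risks

Take $h=\rho\eta$ and $T=\lceil\eta^{-2}\rceil$. Run $\lceil1/(\rho\eta)\rceil$ epochs, the first anchored at $0$.

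In an epoch anchored at $x$, start with $\Delta_1=0$. For $t\le T$, let $X_t$ be uniform on the segment $[x,x+\Delta_t]$, and set

$$\hat g_t=\mathrm{Grad}(X_t,h,\eta),\qquad\Delta_{t+1}=\Pi_{\mathbb B_{\rho/2}}\big(\Delta_t-\rho\hat g_t/\sqrt T\big).$$

The next anchor is $x^+=x+\Delta_t$ for a uniformly random $t\le T$. The output is the anchor of a uniformly random epoch.

Expand $\|\Delta_{t+1}-\Delta\|^2$, sum over $t$, and optimize over $\Delta\in\mathbb B_{\rho/2}$. This gives, on every sample path,

$$\sum_t\langle\hat g_t,\Delta_t\rangle+\frac\rho2\Big\|\sum_t\hat g_t\Big\|\le\frac{\rho\sqrt T}8+\frac\rho{2\sqrt T}\sum_t\|\hat g_t\|^2 .$$

Let $p^{(t)}$ be the vector $p$ of call $t$, and let $\bar p$ be the average of these vectors. By Lemma 5, $\hat g_t-p^{(t)}$ is a bias of second moment at most $C\eta^2$ plus a martingale difference of second moment at most $C$. Therefore

$$\mathbb E\Big[\frac1T\sum_t\langle p^{(t)},\Delta_t\rangle+\frac\rho2\|\bar p\|\Big]\le C\rho\eta .$$

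Integrating along the segment, with the measure $\nu$ of call $t$, gives

$$\langle p^{(t)},\Delta_t\rangle=\mathbb E_\nu\big[F(x+\Delta_t+u)-F(x+u)\big]\ge F(x+\Delta_t)-F(x)-Ch.$$

Consequently,

$$\mathbb E\|\bar p\|\le\tfrac2\rho\,\mathbb E[F(x)-F(x^+)]+C\eta.$$

The vector $\bar p$ is an average of gradients at points $X_t+u$. By (6), those outside $x+\mathbb B_\rho$ have total weight at most $8\eta^2$. Hence $\mathrm{dist}(0,\partial_\rho F(x))\le\|\bar p\|+C\eta$.

Averaging over the epochs and telescoping shows that the output is $(\rho,C\eta)$-stationary. There are at most $C\rho^{-1}\eta^{-3}$ calls, so Lemma 5 gives (a). Apart from sampling, evaluations and projections, all steps are matrix operations of polynomial size. □

## C. Convergence of Bi-APD (Proof of Theorem 2)

Fix $x\in\mathbb B_R$ and put $q=\nabla F(x)-b(x)$.

**Lemma 6.** *Steps 1–2 can be run with $Cd^2k^3\eta^{-10}+(2k/\eta)^{Ck}$ LL samples so that $\mathbb E\|P_{S^\perp}q\|^2\le C\eta^2$.*

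*Proof.* By A.5 and Lemma 1, $\|\nabla F(x+u)-b(x+u)-q\|\le C\|u\|$ for almost every $u$. Since $h=\eta$, this gives $\|q_j-q\|\le C\eta$. Each $R_j$ is symmetric and acts as the identity on $V^\perp$, so $P_{V^\perp}R_j=P_{V^\perp}$. Lemma 4 then yields

$$\mathbb E\|P_{V^\perp}q\|^2\le C\eta^2,\qquad\dim V\le nk.\tag{8}$$

For a unit vector $v$, put $y_\pm=y^*(x\pm\theta v)$ and $\psi(v)=(y_+-y_-)/(2\theta)$. The map $\psi$ is odd and $L_y$-Lipschitz. Write

$$F(x+\theta v)-F(x-\theta v)=\big[G(x+\theta v,y_+)-G(x-\theta v,y_+)\big]+\big[G(x-\theta v,y_+)-G(x-\theta v,y_-)\big].$$

The left side is within $\beta\theta^2$ of $2\theta\langle\nabla F(x),v\rangle$. The first bracket is within $C\theta^2$ of $2\theta\langle b(x),v\rangle$. The second is at most $2\theta L_G\|\psi(v)\|$ in absolute value. Thus

$$|\langle q,v\rangle|\le C\theta+L_G\|\psi(v)\|.\tag{9}$$

In each pass of Step 2, Fact 5 gives a zero of $\psi$ on the chosen sphere. Some net point therefore has $\|\psi\|\le L_y\theta$. Let $M=(3/\theta)^{k+1}$, and estimate $\psi$ at every net point with mean squared error at most $\theta^2/M$. The largest error then has second moment at most $\theta^2$. So the selected $v$ satisfies $\mathbb E\|\psi(v)\|^2\le C\theta^2$, and (9) gives $\mathbb E\langle q,v\rangle^2\le C\theta^2$.

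The selected vectors form an orthonormal basis of $V\cap S^\perp$, and there are at most $nk$ of them. Their total contribution is at most $Cnk\theta^2=C\eta^2$. Together with (8), this proves the error bound.

Step 1 costs $Cd^2k^3\eta^{-10}$ samples. Step 2 costs at most $CnkM^2\theta^{-4}\le(2k/\eta)^{Ck}$. □

**Lemma 7.** *Given a subspace $S$ of dimension $r\ge1$, the sum in (3) estimates $P_S\nabla F(x)$ with mean squared error $C\eta^2$. It uses $2r$ UL deployments and $Cr^2\eta^{-4}$ samples at each level.*

*Proof.* On the unit ball of $S$, the function

$$\phi(u)=\frac{F(x+\eta u)-F(x-\eta u)}{2\eta}-\langle\nabla F(x),u\rangle$$

is odd and $\beta\eta$-Lipschitz. Each $u_i$ is uniform on the unit sphere of $S$. For $r\ge2$, Fact 2 gives $\sum_i\mathbb E\phi(u_i)^2\le2\beta^2\eta^2$, and for $r=1$ this bound is immediate.

Estimate each of the $2r$ values of $F$ with mean squared error $\eta^4/r$. By orthonormality, these errors contribute at most $C\eta^2$. Lemma 1 gives the cost. □

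*Proof of Theorem 2.* Estimate $b(x)$ with mean squared error $\eta^2$. Since

$$\nabla F(x)=P_S\nabla F(x)+P_{S^\perp}b(x)+P_{S^\perp}q,$$

Lemmas 6 and 7 give $\mathbb E\|\hat g-\nabla F(x)\|^2\le C\eta^2$ for both variants.

The exact projected gradient step fixes $x_{\rm O}$ and is $(1-\gamma_x/\beta)$-Lipschitz on $\mathbb B_R$. Hence $D_t=(\mathbb E\|x_t-x_{\rm O}\|^2)^{1/2}$ satisfies

$$D_{t+1}\le(1-\gamma_x/\beta)D_t+C\eta_t .$$

By induction, $D_t\le C\eta_t$. By smoothness and $\nabla F(x_{\rm O})=0$, the point $x_t$ is $C\eta_t^2$-optimal.

Stop at the first $t$ with $\eta_t^2\le\delta$. This takes at most $C\log(2/\delta)$ iterations. The sample bounds form geometric series dominated by their last terms. Taking $r=d$ proves (a), and taking $r\le k$ proves (b). □

## D. Sample Lower Bounds (Proof of Theorem 3)

The instances here and in Appendix E take $\mathcal Y$ to be the ball of radius 3 and are localized by Remark 1. Localization does not help an algorithm, since its queries and output can be replaced by their images under $\pi$.

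Given a dimension $r\le d$, a sensitivity $\varepsilon\le1$ and a budget $N$, put $a^2=\min\{N^{-1/2},\varepsilon^2/r\}$. For $\omega\in\{\pm1\}^r$, define

$$\mu_\omega(u)=\frac{a^2}2\sum_{i\le r}\omega_i\sin(u_i/a),\qquad F_\omega(x)=\tfrac12\|x\|^2-\mu_\omega(x).$$

The function $\mu_\omega$ is $\varepsilon$-Lipschitz, and $\frac12I\preceq\nabla^2F_\omega\preceq\frac32I$. The first $r$ coordinates of the minimizer are $at_0\omega_i$, where $t_0=\frac12\cos t_0\in(0.4,0.5)$. The other coordinates vanish, so $x_{\rm O}\in\mathbb B_1$.

We realize $F_\omega$ in two ways.

- **LL family.** Take $(r,\varepsilon,N)=(d,\varepsilon_y,N_L)$ and $\mathcal D_y(x)=\mathcal N(\mu_\omega(x),1)$. Let $\mathcal D_x$ be constant, $\ell=\frac12\|y-ze_1\|^2$ and $f=\frac12\|x\|^2-y_1$.
- **UL family.** Take $(r,\varepsilon,N)=(\min\{d,k\},\varepsilon_x,N_U)$ and $\mathcal D_x(y)=\mathcal N(\mu_\omega(y),1)$. Let $\mathcal D_y$ be constant, $\ell=\frac12\|y-(x_1,\dots,x_r,0,\dots,0)\|^2$ and $f=\frac12\|x\|^2-z$.

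After localization, both families satisfy A.1–A.5. In each, only the $N$ samples from one level depend on $\omega$.

Flipping one sign changes the mean of any such sample by at most $a^2$. By the chain rule for relative entropy, the two transcripts have divergence at most $Na^4/2\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

For uniform $\omega$, the sign of $\hat x_i$ therefore differs from $\omega_i$ with probability at least $1/4$. Hence

$$\mathbb E\|\hat x-x_{\rm O}\|^2\ge\frac{r(0.4a)^2}4=\frac1{25}\min\Big\{\frac r{\sqrt N},\varepsilon^2\Big\}.$$

By strong convexity, the expected excess risk is at least a quarter of this. Applying the bound to both families completes the proof. □

## E. Deployment Lower Bound (Proof of Theorem 4)

For $k\ge c_0\log r$, there are unit vectors $c_1,\dots,c_r\in\mathbb R^{k-1}$ with pairwise inner products at most $1/8$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

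With all indices at most $r$, define

$$\mathrm{gap}_l(x)=\max_ix_i-\max_{i\ne l}x_i,\qquad W(x)=\sum_l\mathrm{gap}_l(x)\,c_l .$$

At most one gap is positive at any point. The map $W$ is continuous and piecewise linear, with Jacobians of norm at most $\sqrt2$. It is therefore $\sqrt2$-Lipschitz.

Let $\mathcal D_y(x)$ be the point mass at $\frac{\varepsilon_y}2(\max_ix_i,W(x))$, and let $\ell=\frac12\|y-z\|^2$. Then $y^*(x)$ equals this point.

Write $y=(y_0,y')$. For a hidden index $l$, let $\mathcal D_x(y)$ be the point mass at

$$\frac{\varepsilon_x}4\Big(y_0-\big(2\langle c_l,y'\rangle-\|y'\|\big)_+\Big).\tag{10}$$

Both maps satisfy A.1. Put $\lambda=\varepsilon_x\varepsilon_y/8$ and $f=\frac12\|x\|^2-\frac\lambda r\sum_ix_i+z$. At $y=y^*(x)$, the value (10) equals $\lambda(\max_ix_i-\mathrm{gap}_l(x))$. Thus

$$F_l(x)=\tfrac12\|x\|^2+\lambda\Big(\max_{i\ne l}x_i-\frac1r\sum_ix_i\Big).$$

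This function is 1-strongly convex, and its minimizer has norm at most $2\lambda\le1$. Hence the localized instance satisfies A.1–A.4. Moreover,

$$F_l(\lambda e_l/r)=-\frac{\lambda^2}{2r^2},\qquad\text{while}\qquad F_l(x)\ge0\ \text{ whenever }\ \mathrm{gap}_l(x)=0.$$

The answer (10) differs from the reference answer $\varepsilon_xy_0/4$ only if $\langle c_l,y'\rangle>\|y'\|/2$. Suppose that $m\ge1$ indices satisfy this inequality for the same $y'$. The sum of their vectors has squared norm greater than $m^2/4$ and at most $m+m(m-1)/8$. It follows that $m\le6$.

Fix the algorithm's random seed, and run it against the reference answers for at most $Q\le(r-2)/12$ UL deployments. At most $6Q$ indices $l$ would change this transcript. At most one further index has a positive gap at its output. Since $6Q+1\le r/2$, at least half of the indices give excess risk at least $\lambda^2/(2r^2)$.

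Averaging over the seed and over $l$ shows that some instance has expected excess risk at least $\lambda^2/(4r^2)=(\varepsilon_x\varepsilon_y/(16r))^2$. □
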